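# One More Degree for Every $d$ Samples: A Spectral Cascade under Spiked Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel regression on the spiked single-index model

$$x\sim\mathcal N(0,I_d+\theta\mu\mu^\top),\qquad f_*(x)=\sigma_*\big(\langle x,\mu\rangle/\sqrt{1+\theta}\big),\qquad \theta\asymp d^\beta,$$

with a polynomial link of degree $p\ge2$ and $n/d\to\psi$. Ba, Erdogdu, Suzuki, Wang and Wu showed that kernel ridge regression has the threshold $\beta=1-1/p$ for every $\psi$. We ask whether the constant $\psi$ can change the exponent. For the Gaussian kernel and for analytic inner-product kernels, we prove that the sharp threshold over all expansions $\sum_i\alpha_ik(x_i,\cdot)$ is

$$\beta_*=1-\frac1{\max\{p-\lfloor\psi\rfloor,\ 2p/3\}}.$$

Each additional $d$ samples therefore buy one more degree, until the learnable degree has grown by half. For the Gaussian kernel, the threshold is attained with a negative ridge. The cause is spectral: the atom in the classical limiting spectrum of the kernel matrix splits into a cascade of bulks of $d$ eigenvalues each. We find the law of each bulk and the exact risk at each level. With label noise, one fixed estimator has a learning curve with peaks at $n=d,2d,3d,\dots$ along the cascade.

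## 1 Introduction

**Kernels on spiked data.** A kernel is chosen before the data are seen, yet it profits when the label depends on a direction of large variance. The simplest model of this effect is

$$x\sim\mathcal N(0,I_d+\theta\mu\mu^\top),\qquad f_*(x)=\sigma_*\Big(\tfrac{\langle x,\mu\rangle}{\sqrt{1+\theta}}\Big),\qquad\theta\asymp d^\beta,\quad\beta\in(0,1).\tag{1.1}$$

Ba et al. [BES+23] analyzed (1.1) for $n/d\to\psi$ and a link of degree $p$ whose lowest nonconstant Hermite component has degree $k$. They located the threshold of kernel ridge regression (KRR) at $\beta=1-1/p$. They also showed that a two-layer network trained with one gradient step succeeds when $\beta>1-1/k$.

**Prior results: only exponents matter.** Put $\nu=1/(1-\beta)$.

- **Risk.** KRR learns the degrees below $\nu$, whatever the value of $\psi$. This agrees with the rule that degree $p$ costs $d^{p/\nu}$ samples [GMMM20]. Under that rule, one more degree multiplies the sample size by $d^{1-\beta}$.
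- **Spectrum.** Up to low-rank terms, a kernel matrix is close to a Wishart matrix plus a multiple $\kappa_0I$ of the identity [EK10]. When $\psi>1$, a fraction $1-1/\psi$ of its eigenvalues collapses onto an atom at $\kappa_0$.

Both facts suggest that samples beyond the first $d$ improve only constants. This leads to our question.

> *Can a fixed kernel learn from a polynomially weaker spike when $n$ grows by a constant factor?*

### 1.1 Our Contributions

It can, and the information needed lies inside the atom.

- **A cascade of bulks** (Theorem 2). For the Gaussian kernel, the eigenvalues with indices between $jd$ and $(j+1)d$ lie at distance of order $(\theta/d)^j$ from $\kappa_0$, for every $j<\min\{\psi,\nu/2\}$. We determine their limiting law.
- **A staircase in $n/d$** (Theorem 3). Kernel expansions learn the degrees below $\nu+\min\{\lfloor\psi\rfloor,\nu/2\}$, and no choice of coefficients captures a higher degree.
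- **Exact risk** (Theorem 5 and Corollary 6). We compute the limiting risk at every level, for any polynomial link and noise level, and prove multiple descent within the proportional regime.
- **A separation between kernels** (Proposition 7). With a scalar ridge, the Gaussian kernel climbs the whole staircase, while an inner-product kernel climbs at most one step.

**Related works.** The closest works are [BES+23] and [GMMM20]. Polynomial barriers for anisotropic data appear in [DWY21, KRM25], and learning curves for power-law covariances in [WL25, RWL26]. These use a nonnegative ridge. Their transitions, like the peaks in [Mis22], occur at different powers of $d$, whereas all of ours occur at $n\asymp d$.

Offsetting self-induced regularization with a negative ridge is an idea from linear regression [KLS20, WX20, TB23]; see [RS26, Zha26] for recent developments. We use it to reach the lower bulks. Geometrically graded spectra are familiar from the flat limit of kernels [BU21, K+25], and covariances built with several scales are known to cause multiple descent [MG21]. In our setting the kernel creates the scales from a single spike. The proofs adapt decoupling for kernel matrices [KRM25], net arguments for least singular values [RV08], and leave-one-out identities [SB95].

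## 2 Preliminaries: Problem Setting and Assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, the operator norm, and the $L^2$ norm under the input law. The orthonormal Hermite polynomials are $h_0,h_1,\dots$, and $v_j=(h_0,\dots,h_j)^\top$. Limits of random quantities are in probability, as $n,d\to\infty$ with $n/d\to\psi\in(0,\infty)$. Constants $c,C>0$ do not depend on $d$. The relation $A\lesssim B$ means that $A\le(\log d)^CB$ with probability tending to one.

### 2.1 Basic Assumptions

**Teacher model.** Let $\|\mu\|=1$. After a rotation, $x=(\sqrt{1+\theta}\,z,\bar x)$, where $z\sim\mathcal N(0,1)$ and $\bar x\sim\mathcal N(0,I_D)$ are independent and $D=d-1$. Then $f_*(x)=\sigma_*(z)$ for a fixed polynomial $\sigma_*$ of degree $p$.

We observe $n$ independent inputs with labels $y_i=f_*(x_i)+\varsigma\xi_i$, where the $\xi_i$ are independent standard Gaussians and $\varsigma\ge0$. The risk is $\mathcal R(f)=\|f-f_*\|^2$. We write $P_{>\ell}f_*$ for the sum of the Hermite components of degree above $\ell$. Throughout,

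$$\varepsilon=\frac{1+\theta}d\asymp d^{-1/\nu},\qquad\delta=d^{-1/2}\asymp\varepsilon^{\nu/2},\qquad m=\lfloor\psi\rfloor,\qquad t(x)=\frac{\|x\|^2}d-1.$$

**Kernels.** We take $k(x,x')=\omega(x)\omega(x')\,g(\langle x,x'\rangle/d)$ with $g(t)=\sum_{a\ge0}g_at^a/a!$, in one of two forms.

- *Inner-product kernel:* $\omega\equiv1$ and $0<g_a\le C^{a+1}$ for all $a$.
- *Gaussian kernel:* $k(x,x')=e^{-\gamma\|x-x'\|^2/2d}$ for a fixed $\gamma>0$. Here $g(t)=e^{\gamma(t-1)}$ and $\omega(x)=e^{-\gamma t(x)/2}$.

The theory in [BES+23] concerns inner-product kernels, and its experiments use the Gaussian kernel.

### 2.2 Student Models

Let $K$ be the kernel matrix and let $\mathcal S=\operatorname{span}\{k(x_i,\cdot):i\le n\}$. For any real $\lambda$ with $K+\lambda I$ invertible, KRR returns $\hat f^{\rm ker}_\lambda=k(\cdot,X)^\top(K+\lambda I)^{-1}y\in\mathcal S$.

**Definition 1** (Compensated regression). *Let $\kappa(t)=g(1+t)-g(t)-g'(t)$ and $\kappa_0=\kappa(0)>0$. For $\tau\ge0$, set*

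$$K^\circ=K-\operatorname{diag}\big(\omega(x_i)^2\kappa(t(x_i))\big),\qquad\hat f_\tau=k(\cdot,X)^\top(K^\circ+\tau I)^{-1}y.$$

The correction uses only the norms of the inputs. For the Gaussian kernel it is constant: $K^\circ=K-\kappa_0I$ with $\kappa_0=1-(1+\gamma)e^{-\gamma}$. In that case $\hat f_\tau$ is KRR with $\lambda=\tau-\kappa_0$.

## 3 Spectrum of the Kernel Matrix

### 3.1 A Cascade of Bulks

Let $j\ge0$ be an integer. Call $(j,u)$ *admissible* if $u>0$ and $\psi>j$, or if $u=0$ and $\psi>j+1$. Let $e_j$ be the last basis vector of $\mathbb R^{j+1}$. By Lemmas 10 and 11, for admissible $(j,u)$ the equation

$$G^{-1}=u\,e_je_j^\top+\psi\,\mathbb E\Big[\frac{v_j(z)v_j(z)^\top}{1+q(z)}\Big],\qquad q(z)=v_j(z)^\top Gv_j(z),\tag{3.1}$$

has a unique positive definite solution $G_j(u)$.

**Theorem 2.** *Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K^\circ$, and put $\lambda_i=0$ for $i>n$. For each integer $0\le j<\min\{\psi,\nu/2\}$, the empirical distribution of*

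$$\frac{\lambda_i}{g_{j+1}\varepsilon^j},\qquad jd<i\le(j+1)d,$$

*converges weakly to the probability measure $\varrho_j$ on $[0,\infty)$ given by*

$$\int\frac{\varrho_j(dx)}{x+u}=e_j^\top G_j(u)e_j,\qquad u>0.$$

*If $\psi\ne j+1$, then $\varrho_j$ has mass $(j+1-\psi)_+$ at zero, and the rest of its support is bounded away from zero.*

The measure $\varrho_0$ is the Marchenko–Pastur law. For the Gaussian kernel, all the later bulks lie inside the atom of the limiting spectrum of $K$.

### 3.2 Intuition behind the Analysis

Let $\bar X$ have rows $\bar x_i$, and put $S=\bar X\bar X^\top/d$ and $Z=\operatorname{diag}(z_i)$. We linearize the kernel in $\bar x$ but keep its full dependence on $z$. Up to a diagonal rescaling close to the identity, this gives

$$K^\circ=(\text{bounded rank})+\sum_{j}\frac{g_{j+1}}{j!}\,\varepsilon^j\,Z^jSZ^j+\tilde O(d^{-1/2}).$$

The $j$-th term has rank about $d$. It is visible only on the orthogonal complement of the columns of $\bar X,Z\bar X,\dots,Z^{j-1}\bar X$, so each term uses up $d$ new dimensions. The cascade ends when the $n$ dimensions run out, or when $\varepsilon^j$ falls below $d^{-1/2}$.

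## 4 Kernel Regression

### 4.1 The Learnable Degree

Define the critical degree

$$p_*=\nu+\min\{\lfloor\psi\rfloor,\nu/2\}.$$

**Theorem 3.** *For every $\psi>0$,*

$$\inf_{f\in\mathcal S}\mathcal R(f)\ge\|P_{>\lfloor p_*\rfloor}f_*\|^2-o_{\mathbb P}(1).$$

*If neither $\psi$ nor $p_*$ is an integer, the infimum converges to $\|P_{>\lfloor p_*\rfloor}f_*\|^2$. If in addition $p<p_*$ and $\varsigma=0$, then $\mathcal R(\hat f_\tau)\to0$ for a deterministic choice of $\tau$.*

**Corollary 4.** *Let $p\ge2$, let $\psi>1$ be a non-integer, and put $\beta_*=1-1/\max\{p-\lfloor\psi\rfloor,2p/3\}$.*

1. *If $\beta<\beta_*$, the risk is bounded away from zero on all of $\mathcal S$.*
2. *If $\beta>\beta_*$ and $\varsigma=0$, then $\mathcal R(\hat f_\tau)\to0$ for a suitable $\tau$.*
3. *If $\beta>1-\frac3{2p}$, a suitable $\tau$ gives limiting risk $O(\varsigma^2/\psi)$ as $\psi\to\infty$.*

Two remarks are in order.

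- The lower bound does not depend on how the coefficients are found. It covers any loss with an RKHS penalty, early stopping, spectral filters, and Nyström methods with centres among the training inputs.
- The learnability criterion of [BES+23] allows $\psi$ to be a large constant. Under that criterion, read in probability, the threshold for kernel expansions is $1-\frac3{2p}$, with or without label noise.

### 4.2 Sharp Analysis of the Prediction Risk

We place the ridge either on the $j$-th bulk or in the gap below it.

- **(a)** $\tau=u\,g_{j+1}\varepsilon^j$ with $u>0$ and $\psi>j$. In this case put $s=j$.
- **(b)** $\tau=\varepsilon^s$ with $j<s<j+1<\psi$. In this case put $u=0$.

**Theorem 5.** *Assume (a) or (b), with $s<\nu/2$ and $\nu+s$ not an integer. Let $\ell=\lfloor\nu+s\rfloor$, and let $G=G_j(u)$ and $q$ be as in (3.1). Define*

$$\pi=\operatorname*{argmin}_{\deg\pi\le\ell}\ \mathbb E\frac{(\sigma_*(z)-\pi(z))^2}{1+q(z)},\qquad V=(\sigma_*-\pi)^2+\varsigma^2,$$

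*and let $T$ be the unique symmetric solution of the linear equation*

$$G^{-1}TG^{-1}=\psi\,\mathbb E\Big[\frac{V+v_j^\top Tv_j}{(1+q)^2}\,v_jv_j^\top\Big].\tag{4.1}$$

*Then*

$$\mathcal R(\hat f_\tau)\to\|\sigma_*-\pi\|^2+\operatorname{tr}T.$$

*The same holds if $\tau I$ is replaced by a diagonal matrix $\Lambda$ with $\|\Lambda-\tau I\|=o_{\mathbb P}(\tau)$.*

- If $p\le\ell$, then $\pi=\sigma_*$ and the limit is a multiple of $\varsigma^2$. In case (b) it equals $\varsigma^2\operatorname{tr}G_j(0)$.
- For $j\ge1$ the weight $1/(1+q)$ is not constant. The fitted polynomial is then in general not a Hermite truncation of $\sigma_*$.
- Ordinary KRR is the case $j=0$, $\tau=\lambda+\kappa_0$. The limit is $(\|P_{>\ell}f_*\|^2+\chi\varsigma^2)/(1-\chi)$, where $\chi=\psi G^2/(1+G)^2$. The factor $1/(1-\chi)$ arises because linear functions of $\bar x$ overfit the unlearned part. It is missing from [BES+23, Theorem 3], but it does not affect the threshold found there.

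The next result concerns a single estimator with no tuning. For the Gaussian kernel, it is KRR with the constant ridge $\lambda=-\kappa_0$.

**Corollary 6.** *Suppose that $\psi$ and $\nu$ are not integers and that $m=\lfloor\psi\rfloor<\nu/2$. Then $K^\circ\succ0$ with probability tending to one, and $\mathcal R(\hat f_0)$ converges to a finite number $\mathsf R(\psi)$. This number is the limit as $u\downarrow0$ of the risk in Theorem 5(a) with $j=m$. It satisfies*

$$\mathsf R(\psi)\ge\varsigma^2\max\Big\{\frac m{\psi-m},\ \frac\psi{m+1-\psi}\Big\}.$$

*If $\varsigma=0$, then $\mathsf R(\psi)=0$ exactly when $p<\nu+m$.*

With noise, the learning curve therefore diverges at every positive integer $\psi<\nu/2$. After each peak the estimator fits one more degree.

### 4.3 Intuition behind the Analysis

To put constant weight on $z^p$, an expansion needs coefficients of norm at least about $\varepsilon^{-p}/\sqrt d$. These coefficients also create unwanted terms $z^j\langle w,\bar x\rangle$ of size $\varepsilon^j\|\alpha\|/\sqrt d$. Cancelling one such term takes $d-1$ linear constraints, so $n$ coefficients can cancel only the first $\lfloor\psi\rfloor$ of them.

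The term quadratic in $\bar x$ has size $\|\alpha\|/d$. It would take order $d^2$ constraints and cannot be cancelled. Requiring both surviving terms to vanish gives $p<p_*$.

## 5 Comparing Kernels and Ridges

The two kernel families have the same thresholds at nonnegative ridges. They separate once the ridge may be negative.

**Proposition 7.** *(i) For both families,*

$$\inf_{\lambda\ge0}\mathcal R(\hat f_\lambda^{\rm ker})\ge\|P_{>\lfloor\nu\rfloor}f_*\|^2-o_{\mathbb P}(1).$$

*(ii) For an inner-product kernel,*

$$\inf_{\lambda\in\mathbb R}\mathcal R(\hat f_\lambda^{\rm ker})\ge\|P_{>\lfloor\nu\rfloor+1}f_*\|^2-o_{\mathbb P}(1).$$

*Conversely, if $\psi>1$, $\varsigma=0$ and $p<\nu+\min\{1,\nu/2\}$, then some deterministic $\lambda$ gives vanishing risk.*

For an inner-product kernel, the self-induced ridge $\kappa(\varepsilon z_i^2)$ varies across samples by order $\varepsilon$, and no scalar can cancel it more precisely. The table lists the resulting thresholds for $\beta$.

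| Estimator | $p=2$ | $p=3$ | $p=6$ | $p=9$ |
|---|---|---|---|---|
| KRR with $\lambda\ge0$, any $\psi$ | 1/2 | 2/3 | 5/6 | 8/9 |
| Inner-product KRR, best real $\lambda$, $\psi>1$ | 1/4 | 1/2 | 4/5 | 7/8 |
| Gaussian KRR, best real $\lambda$, $1<\psi<2$ | 1/4 | 1/2 | 4/5 | 7/8 |
| Gaussian KRR, best real $\lambda$, $2<\psi<3$ | 1/4 | 1/2 | 3/4 | 6/7 |
| Gaussian KRR, best real $\lambda$, $\psi>3$ | 1/4 | 1/2 | 3/4 | 5/6 |

When $k>2p/3$ and $\psi$ is large, the fixed Gaussian kernel succeeds below the network guarantee $1-1/k$ of [BES+23]. That guarantee is only a sufficient condition, so we claim no lower bound for networks.

## 6 Conclusion and Future Directions

Under a diverging spike, the integer part of $n/d$ determines how many bulks the kernel matrix has, and through them which degrees the kernel can learn. Our results are asymptotic and concern a fixed bandwidth. They leave open the critical windows at integer $\psi$ and at $\beta=\beta_*$. Other natural next cases are several spikes and radial kernels such as the Laplace kernel.

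# A Analysis of the Kernel Matrix

Inequalities below hold with probability tending to one, simultaneously for all $\alpha\in\mathbb R^n$. Put $r_i=S_{ii}$ and $\zeta_i(x)=\langle\bar x_i,\bar x\rangle/\sqrt d$, so that

$$\langle x_i,x\rangle/d=\varepsilon z_iz+\delta\zeta_i(x).$$

Standard Gaussian bounds give

$$\max_i(|z_i|+|y_i|)\lesssim1,\quad\max_i|r_i-1|\lesssim\delta,\quad\max_{i\ne i'}|\zeta_i(x_{i'})|\lesssim1,\quad\|S\|\le C,\quad\|y\|\le C\sqrt d.$$

We use Schur's inequality: $\|A\circ B\|\le\|A\|$ when $B\succeq0$ has unit diagonal. We also use Gaussian hypercontractivity: $\|f\|_{L^4}\le C\|f\|$ for polynomials of bounded degree.

## A.1 Linearization in the Bulk

Let $\mathsf m_b=\mathbb Ez^b$.

**Lemma 8.** *Fix $b\ge2$. Then $\|\sum_i\alpha_i(\zeta_i^b-\mathsf m_b)\|\lesssim\|\alpha\|$. Moreover, the matrix $\Delta_b$ with entries $(\zeta_i(x_{i'})^b-\mathsf m_b)\mathbf 1_{i\ne i'}$ satisfies $\|\Delta_b\|\lesssim\sqrt d$.*

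**Proof.** Let $\mathcal G$ be the $L^2$ Gram matrix of the functions $\zeta_i^b-\mathsf m_b$, and write $z^b=\sum_lc_lh_l(z)$. Given the sample, the $\zeta_i/\sqrt{r_i}$ are standard Gaussians with correlations $\hat S_{ii'}=S_{ii'}/\sqrt{r_ir_{i'}}$. Hence

$$\mathcal G_{ii'}=\mathsf m_b^2(r_i^{b/2}-1)(r_{i'}^{b/2}-1)+\sum_{l=1}^bc_l^2(r_ir_{i'})^{(b-1)/2}S_{ii'}\hat S_{ii'}^{\,l-1}.$$

By Schur's inequality, $\|\mathcal G\|\le C\sum_i(r_i^{b/2}-1)^2+C\|S\|\max_ir_i^{b-1}$. Thus $\mathbb E\|\mathcal G\|\le C$, and Markov's inequality gives the first claim.

For the second claim we use [Ver10, Theorem 5.48]. If $A$ has at most $n$ rows and columns, and its rows $A_i$ are independent with common second moment matrix $\Sigma$, then

$$\mathbb E\|A\|\le\sqrt{n\|\Sigma\|}+C\sqrt{\log n\cdot\mathbb E\max_i\|A_i\|^2}.$$

The matrix $\Delta_b$ is four times the average, over all $J\subset[n]$, of its $J^c\times J$ block padded with zeros. Given $(x_i)_{i\in J}$, the rows of this block are i.i.d., and their second moment matrix is a principal submatrix of $\mathcal G$. The variables $\zeta_i(x_{i'})$, $i\ne i'$, are uniformly sub-exponential. Therefore $\mathbb E\|\Delta_b\|\le\sqrt d(\log d)^C$, and Markov's inequality applies again. $\square$

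Fix an integer $Q>\psi+3\nu+6$, so that $(\varepsilon+\delta)^Q\le d^{-3}$ for large $d$. Put

$$\tilde g_a=\sum_{b\le Q}g_{a+b}\delta^b\mathsf m_b/b!=g_a+O(1/d).$$

For $0\le\ell,j\le Q$, define the positive semidefinite kernel

$$k^{\ell,j}(x,x')=\sum_{a\le\ell}\frac{\tilde g_a}{a!}(\varepsilon zz')^a+\sum_{a\le j}\frac{g_{a+1}}{a!}(\varepsilon zz')^a\frac{\langle\bar x,\bar x'\rangle}d,\tag{A.1}$$

with kernel matrix $K^{\ell,j}$. The superscript "lin" stands for $\ell=j=Q$. Let

$$f_\alpha=\sum_i\alpha_i\,g(\langle x_i,\cdot\rangle/d),\qquad f_\alpha^{\ell,j}=\sum_i\alpha_ik^{\ell,j}(x_i,\cdot),\qquad\Omega=\operatorname{diag}(\omega(x_i)).$$

Then $\mathcal S=\{\omega f_\alpha:\alpha\in\mathbb R^n\}$.

**Lemma 9.** *Let $\rho=d\varepsilon^{\ell+1}+\varepsilon^{j+1}+\delta$. Then:*

- *(a) $\|\Omega^{-1}K^\circ\Omega^{-1}-K^{\ell,j}\|\lesssim\rho$ and $\|\Omega-I\|\lesssim\varepsilon+\delta$.*
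- *(b) $\|f_\alpha-f_\alpha^{\ell,j}\|_{L^4}\lesssim\rho\|\alpha\|/\sqrt d$.*
- *(c) $\|f_\alpha\|\ge c\|\alpha\|/d$.*
- *(d) $\|f^{\rm lin}_\alpha\|\lesssim\|f_\alpha\|$ and $\|\omega f_\alpha-f_\alpha\|\lesssim(\varepsilon+\delta)\|f_\alpha\|$.*

**Proof.** Taylor expansion gives

$$g\Big(\frac{\langle x_i,x\rangle}d\Big)=k^{\rm lin}(x_i,x)+\sum_{a=0}^Q\sum_{b=2}^Q\frac{g_{a+b}}{a!\,b!}(\varepsilon z_iz)^a\delta^b(\zeta_i^b-\mathsf m_b)+E_i(x).\tag{A.2}$$

The remainder satisfies $|E_i|\le C\eta_i^{Q+1}e^{C\eta_i}$, where $\eta_i=\varepsilon|z_iz|+\delta|\zeta_i|$. Thus $\|E_i\|_{L^4}\lesssim d^{-3}$, and $|E_i(x_{i'})|\lesssim d^{-3}$ for $i'\ne i$.

We first prove (a) and (b) for $\ell=j=Q$, where $\rho\asymp\delta$. Part (b) follows from (A.2), Lemma 8 applied to $Z^a\alpha$, and hypercontractivity. By Lemma 8, the off-diagonal part of the difference in (a) has norm $\lesssim\delta^2\sqrt d=\delta$. On the diagonal,

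$$(\Omega^{-1}K^\circ\Omega^{-1})_{ii}=(g+g')(t(x_i)),\qquad K^{\rm lin}_{ii}=g(\varepsilon z_i^2)+r_ig'(\varepsilon z_i^2)+O(1/d).$$

These differ by $\lesssim\delta$, since $t(x_i)=\varepsilon z_i^2+r_i-1$. The bound on $\Omega$ follows from $|\omega(x)-1|\le C|t(x)|$.

For smaller $\ell$ and $j$ we bound the omitted terms of (A.1). The $a$-th term of the first sum contributes $\lesssim d\varepsilon^a$ to (a) and $\lesssim\sqrt d\,\varepsilon^a\|\alpha\|$ to (b). The $a$-th term of the second sum contributes $\lesssim\varepsilon^a$ and $\lesssim\varepsilon^a\|\alpha\|/\sqrt d$.

For (c), project $f_\alpha$ onto the degree-two Hermite polynomials in $\bar x$. This annihilates $f_\alpha^{\rm lin}$. The term $(a,b)=(0,2)$ of (A.2) gives $\frac{g_2}{2d}\sum_i\alpha_i(\zeta_i^2-r_i)$, and all other terms have norm $\lesssim(\varepsilon+\delta)\|\alpha\|/d$. Now $\|\sum_i\alpha_i(\zeta_i^2-r_i)\|^2=2\alpha^\top(S\circ S)\alpha$, and

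$$S\circ S=\operatorname{diag}(r_i^2-1/d)+\mathbf 1\mathbf 1^\top/d+\Delta_2/d\succeq I/2.$$

For (d), parts (b) and (c) give $\|f_\alpha-f_\alpha^{\rm lin}\|_{L^4}\lesssim\|f_\alpha\|$. Hence $\|f^{\rm lin}_\alpha\|\lesssim\|f_\alpha\|$, and hypercontractivity gives $\|f_\alpha\|_{L^4}\lesssim\|f_\alpha\|$. Hölder's inequality and $\|\omega-1\|_{L^4}\le C(\varepsilon+\delta)$ finish the proof. $\square$

## A.2 Least Singular Values

Let $U$ have rows $v_\ell(z_i)$, let $\Phi_j$ have rows $v_j(z_i)\otimes\bar x_i$, and put $\Psi=[U,\Phi_j]$. The columns of $\Psi$ are the sample values of an orthonormal system in $L^2$. Let $\Pi$ project onto the last $D$ coordinates, and set

$$N=\Psi^\top\Psi+ud\,\Pi.$$

**Lemma 10.**

- *(a) If $\psi<j+1$, then $\Phi_j\Phi_j^\top\succeq cd\,I$. Moreover, for every $\psi$ there is $\eta>0$ such that $\|\bar X^\top\alpha\|\ge c\sqrt d\|\alpha\|$ for all $\eta n$-sparse $\alpha$.*
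- *(b) If $\psi>j+1$, then $\Psi^\top\Psi\succeq cd\,I$.*
- *(c) If $\psi>j$, then $N\succeq c\min\{u,1\}\,d\,I$, with $c$ independent of $u$.*

**Proof.** We use two facts.

(F1) A Gaussian vector in $\mathbb R^l$ with covariance $\succeq cI$ has norm at most $t\sqrt l$ with probability at most $(Ct)^l$.

(F2) Given $\eta>0$ and a degree bound, there are $c,R_0>0$ for which the following holds with probability tending to one. Every polynomial $F\ge0$ within that degree bound and with $\mathbb EF(z)=1$ satisfies $F(z_i)\ge c$ and $|z_i|\le R_0$ for at least $(1-\eta)n$ indices.

Fact (F1) follows by bounding the density. For (F2), these polynomials form a compact set, so $\sup_F\mathbb P(F(z)\le c)\to0$ as $c\to0$. Their sublevel sets are unions of boundedly many intervals, so the Glivenko–Cantelli theorem applies. We now condition on the $z_i$.

*(a)* Put $\tilde v_i=v_j(z_i)/\|v_j(z_i)\|$, and let $\tilde\Phi$ have rows $\tilde v_i\otimes\bar x_i$. Since $\|v_j\|\ge1$, it suffices to treat $\tilde\Phi$. Schur's inequality gives $\|\tilde\Phi\|\le C_1\sqrt d$. For a unit vector $\alpha$,

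$$\tilde\Phi^\top\alpha\sim\mathcal N(0,\Sigma_\alpha\otimes I_D),\qquad\Sigma_\alpha=\sum_i\alpha_i^2\tilde v_i\tilde v_i^\top,\qquad\operatorname{tr}\Sigma_\alpha=1.$$

The top eigenvalue of $\Sigma_\alpha$ is at least $1/(j+1)$. By (F1), $\mathbb P(\|\tilde\Phi^\top\alpha\|\le3t_0\sqrt d)\le e^{-d}$ for a small $t_0$.

Put $r=t_0/C_1$. For small $\eta$, the $\eta n$-sparse unit vectors have an $r$-net of size at most $e^{d/2}$. A union bound gives $\|\tilde\Phi^\top\alpha\|\ge t_0\sqrt d$ for all $\alpha$ within distance $r$ of a sparse unit vector. This holds for any $\psi$, and $j=0$ gives the second claim.

Any other unit vector keeps norm at least $r/2$ after deletion of any $\eta n$ coordinates. Applying (F2) to $F=\langle e,v_j\rangle^2$ for unit vectors $e$ shows that $\Sigma_\alpha\succeq cI$ for all such $\alpha$. By (F1),

$$\mathbb P(\|\tilde\Phi^\top\alpha\|\le2t\sqrt d)\le(Ct)^{(j+1)D}.$$

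This set of vectors contains a $(t/C_1)$-net of itself with at most $(3C_1/t)^n$ points. Since $\psi<j+1$, the union bound succeeds for a small constant $t$.

*(b)* Choose $\eta$ with $(1-2\eta)\psi>j+1$. Write $\|\cdot\|_J$ for the norm restricted to $J=\{i:|z_i|\le R_0\}$. On these rows, $\Phi_j$ has norm at most $C_1\sqrt d$. Define

$$\operatorname{dist}(w)=\min_{\mathsf a}\|U\mathsf a+\Phi_jw\|_J.$$

For a unit vector $w=(w_0,\dots,w_j)$, the entries of $\Phi_jw$ are independent Gaussians with variances $F(z_i)$, where $F(z)=\|\sum_ah_a(z)w_a\|^2$. Restrict to the indices supplied by (F2), and project away from the $\ell+1$ columns of $U$. Then (F1) gives

$$\mathbb P(\operatorname{dist}(w)\le2t\sqrt d)\le(Ct)^{(1-2\eta)n}.$$

A union bound over a $(t/C_1)$-net of size $(3C_1/t)^{(j+1)D}$ shows, for a small constant $t$, that $\|U\mathsf a+\Phi_jw\|_J\ge t\sqrt d\|w\|$ for all $\mathsf a,w$. By (F2) we also have $\|U\mathsf a\|_J\ge c\sqrt d\|\mathsf a\|$. Together with the norm bound on $\Phi_j$, these give

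$$\|U\mathsf a+\Phi_jw\|_J\ge c\sqrt d\,(\|\mathsf a\|+\|w\|).\tag{A.3}$$

*(c)* Apply (A.3) with $j-1$ in place of $j$; for $j=0$ only $U$ is present. The last block of $\Phi_j$ has norm at most $C\sqrt d$ on the rows $J$. Hence

$$c\sqrt d\,\|(\mathsf a,w)\|\le\|U\mathsf a+\Phi_jw\|+C\sqrt d\,\|w_j\|,$$

which proves the claim. $\square$

## A.3 The Fixed-point Equation

For a matrix made of $D\times D$ blocks, let $\operatorname{Tr}_D$ denote the matrix of block traces.

**Lemma 11.** *Let $v(z)$ be a vector of fixed dimension with all moments finite and $\mathbb Evv^\top\succ0$. Let $H\succeq0$, and put*

$$\phi_i=v(z_i)\otimes\bar x_i,\qquad A=\sum_i\phi_i\phi_i^\top+dH\otimes I_D.$$

*Suppose that $A\succeq cd\,I$ with probability tending to one. Then $G_n=\operatorname{Tr}_DA^{-1}$ converges to the unique positive definite solution of*

$$G^{-1}=H+\psi\,\mathbb E\frac{vv^\top}{1+v^\top Gv}.$$

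*Moreover,*

$$\frac1n\sum_i\Big|1-\phi_i^\top A^{-1}\phi_i-\frac1{1+v(z_i)^\top Gv(z_i)}\Big|\to0.$$

**Proof.** *Uniqueness.* Let $G$ and $G'$ be solutions, and let $t$ be minimal with $G\preceq tG'$. If $t>1$, then $1+v^\top Gv<t(1+v^\top G'v)$. This gives $G^{-1}\succ(tG')^{-1}$, contradicting minimality. So $G\preceq G'$, and equality follows by symmetry.

*The case $H\succ0$.* Write $v_{(i)}=v(z_i)$, and put

$$A_i=A-\phi_i\phi_i^\top,\qquad G^{(i)}=(I\otimes\bar x_i)^\top A_i^{-1}(I\otimes\bar x_i).$$

Here $\|A_i^{-1}\|\le C/d$ deterministically. Given $A_i$, the matrix $G^{(i)}$ has mean $\operatorname{Tr}_DA_i^{-1}$ and entrywise variance $O(1/d)$. Since $A_i^{-1}-A^{-1}$ has rank one and norm $O(1/d)$, we get $\mathbb E\|G^{(i)}-G_n\|^2=O(1/d)$.

Applying $\operatorname{Tr}_D$ to $A^{-1}A=I$ and using the Sherman–Morrison formula gives

$$D\,I=d\,G_nH+\sum_i\frac{G^{(i)}v_{(i)}v_{(i)}^\top}{1+v_{(i)}^\top G^{(i)}v_{(i)}},\qquad1-\phi_i^\top A^{-1}\phi_i=\frac1{1+v_{(i)}^\top G^{(i)}v_{(i)}}.$$

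Replace $G^{(i)}$ by $G_n$, which changes the sum by $o_{\mathbb P}(d)$. The law of large numbers holds uniformly over bounded positive semidefinite matrices, so

$$I=G_n\Big(H+\psi\,\mathbb E_z\frac{vv^\top}{1+v^\top G_nv}\Big)+o_{\mathbb P}(1).$$

Since $G_n$ is bounded, compactness and uniqueness give both the existence of $G$ and $G_n\to G$. The second identity above then gives the second claim.

*General $H$.* Replace $H$ by $H+\eta I$. We have $0\preceq A^{-1}-(A+\eta dI)^{-1}\preceq\eta dA^{-2}$. So $G_n$ changes by at most $C\eta$, and the numbers $\phi_i^\top A^{-1}\phi_i$ change by at most $\eta d\operatorname{tr}A^{-1}\le C\eta d$ in total. The regularized solutions are therefore Cauchy as $\eta\downarrow0$, and both claims pass to the limit. $\square$

From now on, put

$$A_u=\Phi_j^\top\Phi_j+ud\,e_je_j^\top\otimes I_D.$$

This is a principal submatrix of $N$, so Lemma 11 applies to it whenever $(j,u)$ is admissible.

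## A.4 Proof of Theorem 2

Conjugating by $\Omega^{-1}$ multiplies each eigenvalue by $1+o(1)$. By Lemma 9(a), passing to $K^{Q,j}$ then moves each eigenvalue by $o(\varepsilon^j)$. Dropping the first sum in (A.1) is a perturbation of bounded rank. None of these steps affects the weak limit. After dividing by $g_{j+1}\varepsilon^j$, we are left with $B+B'$, where

$$B=\sum_{a<j}\frac{g_{a+1}\varepsilon^{a-j}}{g_{j+1}a!}Z^aSZ^a,\qquad B'=\frac{Z^jSZ^j}{j!},\qquad\|B'\|\lesssim1.$$

The range of $B$ is that of $\Phi_{j-1}$. By Lemma 10(b), $B$ has rank $jD$ and its nonzero eigenvalues are at least $c/\varepsilon$.

Let $P$ project onto $\ker B$. In the decomposition given by $P$, the off-diagonal part of $B'$ lies between $\pm\big(\sqrt\varepsilon P+\varepsilon^{-1/2}\|B'\|^2(I-P)\big)$. Since $\varepsilon^{-1/2}\|B'\|^2=o(1/\varepsilon)$, the last $n-jD$ eigenvalues of $B+B'$ are within $\sqrt\varepsilon$ of those of $PB'P$ on $\ker B$.

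Because $PZ^j\bar X/\sqrt{j!}=Ph_j(Z)\bar X$, the nonzero eigenvalues of $PB'P$ are those of the $D\times D$ matrix

$$W=\bar X^\top h_j(Z)Ph_j(Z)\bar X/d.$$

By the Schur complement formula, the last diagonal block of $A_u^{-1}$ is $d^{-1}(W+uI)^{-1}$. Lemma 11 then gives

$$d^{-1}\operatorname{tr}(W+uI)^{-1}\to e_j^\top G_j(u)e_j\qquad\text{for all }u>0.$$

The bound $\mathbb E\operatorname{tr}W\le n$ gives tightness, and weak convergence follows.

If $\psi>j+1$, Lemma 10(b) gives $W\succeq cI$. If $\psi<j+1$, Lemma 10(a) gives $\alpha^\top B'\alpha=\|\Phi_j^\top\alpha\|^2/d\ge c\|\alpha\|^2$ on $\ker B$. In that case $W$ has exactly $n-jD$ nonzero eigenvalues, all at least $c$. $\square$

# B Analysis of the Prediction Risk

## B.1 Reduction to Least Squares

We identify a coefficient vector $(\mathsf a,w)$ with the function $\langle\mathsf a,v_\ell(z)\rangle+\langle w,v_j(z)\otimes\bar x\rangle$. This identification is an isometry into $L^2$.

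**Lemma 12.** *Under the assumptions of Theorem 5, the linear maps*

$$y\mapsto k(\cdot,X)^\top(K^\circ+\Lambda)^{-1}y\qquad\text{and}\qquad y\mapsto N^{-1}\Psi^\top y$$

*differ by $o_{\mathbb P}(d^{-1/2})$ in operator norm from $\mathbb R^n$ to $L^2$.*

**Proof.** We have $\ell+1>\nu+s$, $j+1>s$ and $\nu/2>s$, so $\rho\le d^{-c}\tau$ in Lemma 9. Hence

$$\Omega^{-1}(K^\circ+\Lambda)\Omega^{-1}=K^{\ell,j}+\tau(I+E),\qquad\|E\|=o(1).$$

The estimator equals $\omega f_\alpha$, where $(K^{\ell,j}+\tau I+\tau E)\alpha=\Omega^{-1}y$. Therefore $\|\alpha\|\le C\|y\|/\tau$, and $\alpha=(K^{\ell,j}+\tau I)^{-1}y'$ with $\|y'-y\|=o(\|y\|)$.

Let $L_j$ be the unit lower triangular matrix with $(L_jv_j(z))_a=z^a/\sqrt{a!}$. Then $K^{\ell,j}=\Psi\Gamma\Psi^\top$, where $\Gamma$ is block diagonal with blocks

$$L_\ell^\top\operatorname{diag}(\tilde g_a\varepsilon^a)L_\ell\qquad\text{and}\qquad d^{-1}L_j^\top\operatorname{diag}(g_{a+1}\varepsilon^a)L_j\otimes I_D.$$

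The coefficient vector of $f_\alpha^{\ell,j}$ is

$$\Gamma\Psi^\top\alpha=(\Psi^\top\Psi+\tau\Gamma^{-1})^{-1}\Psi^\top y'.$$

Since $\ell<\nu+s$, we have $\tau\varepsilon^{-\ell}=o(d)$. Also $\tau/(g_{a+1}\varepsilon^a)\to u\mathbf 1_{a=j}$ for $a\le j$, and $L_j^{-1}e_j=e_j$. Thus $\|\tau\Gamma^{-1}-ud\,\Pi\|=o(d)$.

By Lemma 10, $\|N^{-1}\Psi^\top\|^2\le\|N^{-1}\|\le C/d$. So the coefficient vector equals $N^{-1}\Psi^\top y+o(\|y\|/\sqrt d)$. Finally, Lemma 9(b) and (d) give $\|\omega f_\alpha-f_\alpha^{\ell,j}\|=o(\|y\|/\sqrt d)$. $\square$

## B.2 Proof of Theorem 5

By Lemma 12 it suffices to study $(\mathsf a,w)=N^{-1}\Psi^\top y$. Its risk is $\|\sigma_*-\langle\mathsf a,v_\ell\rangle\|^2+\|w\|^2$. Put

$$M=A_u^{-1}\Phi_j^\top,\qquad R=I-\Phi_jM.$$

Then $\|M\|^2\le C/d$ and $0\preceq R\preceq I$. The normal equations read

$$U^\top R(y-U\mathsf a)=0,\qquad w=M(y-U\mathsf a).$$

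**Only diagonal entries matter.** Multiply the $\bar x_i$ by independent random signs $s_i$. This preserves the law of the data and fixes $y$, $U$ and $A_u$. For $B=R$ or $B=dM^\top M$, it multiplies $B_{ii'}$ by $s_is_{i'}$.

Let $b,b'$ be vectors that depend only on $(z_i,\xi_i)_{i\le n}$ and have entries $\lesssim1$. Over the signs, the off-diagonal part of $b^\top Bb'$ has mean zero and variance $\lesssim\|B\|_F^2\le Cn$. Hence

$$b^\top Bb'=\sum_ib_ib_i'B_{ii}+o_{\mathbb P}(n).\tag{B.1}$$

**The polynomial part.** By Lemma 11, $R_{ii}$ is close to $1/(1+q(z_i))$ on average, and both lie in $[0,1]$. With (B.1) and Cauchy–Schwarz, this gives

$$\tfrac1nU^\top RU\to\mathbb E\frac{v_\ell v_\ell^\top}{1+q}\succ0,\qquad\tfrac1nU^\top Ry\to\mathbb E\frac{v_\ell\sigma_*}{1+q}.$$

Therefore $\langle\mathsf a,v_\ell\rangle\to\pi$.

**The bulk part.** It follows that $w=Mb+o_{\mathbb P}(1)$, where $b_i=y_i-\pi(z_i)$. Apply (B.1), and then Chebyshev's inequality in the label noise:

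$$\|w\|^2=\sum_iV(z_i)(M^\top M)_{ii}+o_{\mathbb P}(1)=\operatorname{tr}(A_u^{-1}YA_u^{-1})+o_{\mathbb P}(1),\tag{B.2}$$

where $Y=\Phi_j^\top\operatorname{diag}(V(z_i))\Phi_j$.

For $t\ge0$, let $G_n(t)=\operatorname{Tr}_D(A_u+tY)^{-1}$. The trace in (B.2) equals $-\operatorname{tr}G_n'(0)$. Lemma 11 with $v=\sqrt{1+tV}\,v_j$ gives $G_n(t)\to G(t)$, where

$$G(t)^{-1}=ue_je_j^\top+\psi\,\mathbb E\frac{v_jv_j^\top}{(1+tV)^{-1}+v_j^\top G(t)v_j}.$$

Since $\mathbb E\|Y\|_F^2=O(nd^2+n^2d)$, we have

$$\sup_{t\ge0}\|G_n''(t)\|\le C\|Y\|_F^2/d^3=O_{\mathbb P}(1).$$

Comparing difference quotients shows that $G$ has a right derivative at zero and that $G_n'(0)\to G'(0)$. Differentiating the equation for $G(t)$ shows that $T=-G'(0)$ solves (4.1). Thus $\|w\|^2\to\operatorname{tr}T$.

**Uniqueness of $T$.** The map

$$\mathcal L(T)=\psi\,G\,\mathbb E\Big[\frac{v_j^\top Tv_j}{(1+q)^2}v_jv_j^\top\Big]G$$

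preserves the semidefinite order. By (3.1), $\mathcal L(G)\prec G$. Hence $\mathcal L$ is a strict contraction in the norm $\|G^{-1/2}TG^{-1/2}\|$. $\square$

## B.3 Proof of Corollary 6

Lemma 10(a) gives $K^{\rm lin}\succeq c\varepsilon^m\Phi_m\Phi_m^\top/d\succeq c'\varepsilon^mI$. Since $m<\nu/2$, Lemma 9(a) yields $K^\circ\succeq c''\varepsilon^mI$.

Take $j=m$ and $\tau=ug_{m+1}\varepsilon^m$ with $0<u\le1$. Then $\hat f_0$ equals $\hat f_\tau$ trained on the labels $y+\tau(K^\circ)^{-1}y$, and these differ from $y$ by at most $Cu\sqrt d$. By Lemmas 12 and 10(c),

$$\|\hat f_0-\hat f_\tau\|\le C\sqrt u+o_{\mathbb P}(1),$$

with $C$ independent of $u$. Let $\mathsf R_u$ be the limit in Theorem 5. It follows that $\mathsf R_u$ converges as $u\downarrow0$, and that $\mathcal R(\hat f_0)$ tends to the same limit.

Suppose $\varsigma=0$, and put $\ell=\lfloor\nu\rfloor+m$. Then $\mathsf R_u=0$ if $p\le\ell$, and $\mathsf R_u\ge\|P_{>\ell}f_*\|^2>0$ otherwise.

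For the two lower bounds, (B.2) gives $\varsigma^2\|M\|_F^2\le\mathsf R_u+o_{\mathbb P}(1)$, so it suffices to bound $\|M\|_F^2$ from below.

**To the right of an integer.** Let $m\ge1$. The first $mD$ rows of $M$ form a left inverse of $\Phi_{m-1}$. Hence

$$\|M\|_F^2\ge\operatorname{tr}(\Phi_{m-1}^\top\Phi_{m-1})^{-1}\to\operatorname{tr}G,\qquad G=G_{m-1}(0).$$

Multiplying (3.1) by $G$ and taking traces gives $m=\psi\,\mathbb E[q/(1+q)]$. Since $\mathbb Eq=\operatorname{tr}G$, Jensen's inequality gives $\operatorname{tr}G\ge m/(\psi-m)$.

**To the left of an integer.** For any $b\in\mathbb R^n$, Lemma 10(a) gives

$$b^\top Rb=\min_w\big\{\|b-\Phi_mw\|^2+ud\|w_m\|^2\big\}\le Cu\|b\|^2.$$

For small $u$, the matrix $M(I-R)^{-1}$ is therefore a right inverse of $\Phi_m$. Consequently

$$\|M\|_F^2\ge(1-Cu)^2\operatorname{tr}(\Phi_m\Phi_m^\top)^{-1}=(1-Cu)^2\sum_i\mathsf d_i^{-2}\ge\frac{(1-Cu)^2n^2}{\sum_i\mathsf d_i^2},$$

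where $\mathsf d_i$ is the distance from row $i$ to the span of the other rows. The rows are independent and isotropic. So the expectation of $\mathsf d_i^2$, restricted to the event of full row rank, is at most $(m+1)D-n+1$. This forces

$$\mathsf R_u\ge\varsigma^2(1-Cu)^2\frac{\psi}{m+1-\psi},$$

and we let $u\downarrow0$. $\square$

## B.4 Lower Bounds and the Staircase

**Lemma 13.** *Let $s\ge0$, and let $\mathcal A\subset\mathbb R^n$ be a set that may depend on the data. Suppose that $\|\alpha\|\lesssim\sqrt d\,\varepsilon^{-s}$ for all $\alpha\in\mathcal A$ with $\|f_\alpha\|\le3\|f_*\|$. Then*

$$\inf_{\alpha\in\mathcal A}\mathcal R(\omega f_\alpha)\ge\|P_{>\lfloor\nu+s\rfloor}f_*\|^2-o_{\mathbb P}(1).$$

**Proof.** If $\|f_\alpha\|>3\|f_*\|$, then Lemma 9(d) gives $\mathcal R(\omega f_\alpha)\ge\|f_*\|^2$. Otherwise $\|\omega f_\alpha-f_\alpha\|=o(1)$. For fixed $l$, Gaussian integration by parts gives

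$$|\langle f_\alpha,h_l\rangle|=\frac{\varepsilon^l}{\sqrt{l!}}\Big|\sum_i\alpha_iz_i^l\,\mathbb E_xg^{(l)}(\varepsilon z_iz+\delta\zeta_i)\Big|\lesssim\varepsilon^l\sqrt d\,\|\alpha\|\lesssim\varepsilon^{l-\nu-s}.$$

This tends to zero for $\nu+s<l\le p$. Bessel's inequality completes the proof. $\square$

**Proof of Theorem 3.** The part of $f_\alpha^{\rm lin}$ that is linear in $\bar x$ equals

$$d^{-1}\sum_{a\le Q}\frac{g_{a+1}}{a!}\varepsilon^az^a\langle\bar X^\top Z^a\alpha,\bar x\rangle.$$

The monomials $1,z,\dots,z^Q$ have a fixed positive definite Gram matrix. Since $\psi<m+1$, Lemma 10(a) gives

$$\|f_\alpha^{\rm lin}\|^2\ge\frac c{d^2}\sum_{a\le Q}\varepsilon^{2a}\|\bar X^\top Z^a\alpha\|^2\ge\frac{c'\varepsilon^{2m}}{d^2}\|\Phi_m^\top\alpha\|^2\ge\frac{c''\varepsilon^{2m}}d\|\alpha\|^2.\tag{B.3}$$

Combining this with Lemma 9(c) and (d), we obtain

$$\|\alpha\|\lesssim\sqrt d\,\varepsilon^{-\min\{m,\nu/2\}}\|f_\alpha\|.$$

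Lemma 13 with $\mathcal A=\mathbb R^n$ proves the lower bound.

For the upper bound there are two cases. If $m<\nu/2$, use Theorem 5(a) with $j=m$. Otherwise use Theorem 5(b) with $s$ slightly below $\nu/2$, so that $j+1\le m<\psi$. In both cases $\ell=\lfloor p_*\rfloor$, and every noiseless polynomial of degree at most $\ell$ is learned. Since $\mathcal S$ does not depend on the labels, applying this to $f_*-P_{>\ell}f_*$ identifies the infimum. $\square$

**Proof of Corollary 4.** The condition $\beta<\beta_*$ is equivalent to $p>p_*$, so part 1 follows from Theorem 3.

For part 2, choose $s$ with $\max\{0,p-\nu\}<s<\min\{m,\nu/2\}$ such that neither $s$ nor $\nu+s$ is an integer. Theorem 5(b) then applies with $\ell\ge p$.

For part 3, fix such an $s<\nu/2$ independently of $\psi$, and put $j=\lfloor s\rfloor$. For large $\psi$, the limiting risk is $\varsigma^2\lim\operatorname{tr}(\Phi_j^\top\Phi_j)^{-1}$. Applying Lemma 10(b) to disjoint groups of $(j+2)d$ samples gives $\Phi_j^\top\Phi_j\succeq c\psi d\,I$, with $c$ independent of $\psi$. The trace is therefore $O(1/\psi)$. $\square$

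**Proof of Proposition 7.** *(i)* Lemma 9(a) gives $\Omega^{-1}(K+\lambda I)\Omega^{-1}\succeq(\kappa_0/2)I$ for all $\lambda\ge0$. So $\hat f_\lambda^{\rm ker}=\omega f_\alpha$ with $\|\alpha\|\le C\sqrt d$. Apply Lemma 13 with $s=0$.

*(ii)* Let $(K+\lambda I)\alpha=y$ and $\|f_\alpha\|\le3\|f_*\|$. By Lemma 9(a),

$$\operatorname{diag}\big(\lambda+\kappa(\varepsilon z_i^2)\big)\alpha=y-K^{\rm lin}\alpha-E\alpha,\qquad\|E\|\lesssim\delta.$$

The vector $K^{\rm lin}\alpha$ lists the sample values of $f_\alpha^{\rm lin}$. Since $\|\Psi\|\lesssim\sqrt d$, Lemma 9(d) gives $\|K^{\rm lin}\alpha\|\lesssim\sqrt d$. Lemma 9(c) gives $\|E\alpha\|\lesssim\sqrt d$. So the right-hand side has norm $\lesssim\sqrt d$.

Let $J=\{i:|\lambda+\kappa(\varepsilon z_i^2)|\le c_1\varepsilon\}$. Then $\|\alpha_{J^c}\|\lesssim\sqrt d/\varepsilon$.

We have $\kappa'(0)=\sum_{a\ge2}g_{a+1}/a!>0$, so the values $z_i^2$ with $i\in J$ lie in an interval of length $Cc_1$. For small $c_1$, the Glivenko–Cantelli theorem gives $|J|\le\eta n$ uniformly in $\lambda$, with $\eta$ from Lemma 10(a). The term $a=0$ of (B.3) gives $\|\bar X^\top\alpha\|\lesssim d$. Therefore

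$$c\sqrt d\,\|\alpha_J\|\le\|\bar X^\top\alpha_J\|\le\|\bar X^\top\alpha\|+C\sqrt d\,\|\alpha_{J^c}\|\lesssim d/\varepsilon.$$

Thus $\|\alpha\|\lesssim\sqrt d/\varepsilon$, and Lemma 13 applies with $s=1$.

For the converse, choose $s$ with $\max\{0,p-\nu\}<s<\min\{1,\nu/2\}$ and $\nu+s$ not an integer. Take $\lambda=\varepsilon^s-\kappa_0$. Then $K+\lambda I=K^\circ+\Lambda$ with $\|\Lambda-\varepsilon^sI\|\lesssim\varepsilon+\delta$, and Theorem 5(b) applies with $j=0$. $\square$
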